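# Disjunctive Certificates and Complete Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balas derived intersection cuts from a basis and a disjunction, and Andersen, Cornuéjols and Li proved that such cuts describe the split closure. Each of these cuts rests on few inequalities. We ask how much enumeration can be avoided by steps of this kind, when the logic that combines them is free of charge. For every fixed $\kappa$, we construct mixed 0-1 programs with $p$ binary variables, $n$ variables in all, and size polynomial in $p$, with the following property. Every proof of optimality assembled from valid disjunctions in the original variables, each containing at most $n^\kappa$ linear inequalities, uses at least $2^p/\mathrm{poly}(p)$ of them. Complete enumeration uses $2^p$. The bound applies to branch-and-cut with general branching, arbitrary intersection cuts and learned disjunctions of any length, whatever the coefficients. We also prove a bound of $2^{\Omega(n)}$ on sparse programs for disjunctions with a bounded number of inequalities. Finally, using random right-hand sides, we extend the first bound to polynomial inequalities of fixed degree. Our programs need continuous or general integer variables.

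## 1 Introduction

Balas [2] obtained the intersection cut for a Mixed Integer Linear Program (MILP) from a basis of the linear relaxation. Later he derived cuts from a whole polyhedron and a disjunction [3]. For the split disjunctions of Cook, Kannan and Schrijver [6], Andersen, Cornuéjols and Li [1] proved that the two constructions give the same closure. They also showed that, in $n$ variables, subsystems of at most $n+1$ constraints suffice for any two-term disjunction, and they asked what happens with more terms. Dash, Günlük and Molinaro [9] showed that bases are not enough for the four-term cross disjunctions.

A broader question lies behind these results. A cut that cannot be read from a basis may still follow from a short sequence of cuts that can. The sequence may be helped by branching, or by disjunctions with many terms that are learned in one part of the search and reused in another. Every arithmetic step of such a computation involves few inequalities. Can these steps always be combined so as to do much better than enumerating the binary variables? We show that they cannot, however they are combined.

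Exponential lower bounds are known for several particular ways of combining them. Pudlák [18] treated Chvátal-Gomory cuts and Dash [8] treated split cuts. Sokolov [24] obtained a bound of $2^{\Omega(n)}$ for cutting plane proofs of random formulas, and Sheshadri [22] gave exponential bounds for Lovász-Schrijver proofs. Gläser and Pfetsch [13] proved a bound of $2^{n^{\Omega(1)}}$ for branching on general split disjunctions. Bounds close to complete enumeration are known for branching alone [7, 11]. They concern either formulations with exponentially many constraints, or a compact mixed formulation that a linear number of split cuts refutes.

Much less is known when disjunctions can be learned. Krajíček [17] introduced proof systems that combine cutting planes with resolution or with the sequent calculus. Branching on split disjunctions is the tree-like case of the first system [4]. His lower bound for that system restricts both the number of terms and the coefficients. Similar systems model solvers for satisfiability modulo linear arithmetic [20]. There, Hadarean, Horn and King [15] bound the number of arithmetic lemmas from below, assuming that no new inequality is ever introduced. To our knowledge, no superpolynomial bound was known with arbitrary new inequalities and arbitrary learned disjunctions.

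We work with the mixed 0-1 program

$$\text{(MILP)}\qquad \max\{c^Tz : Az\le b,\ z\in \mathcal M\},\qquad \mathcal M:=\{0,1\}^p\times\mathbb R^{n-p}.$$

The first $p$ coordinates of $z$ form its *binary part* $x$. An *inequality* is a weak or strict linear inequality in $z$ with real coefficients. Inequalities with the same solution set are identified, and $\neg g$ denotes the negation of $g$. An inequality is *binary* if it involves only $x$.

A *disjunction* $D$ is an expression $S_1\vee\dots\vee S_j$, whose *terms* $S_i$ are finite systems of inequalities. It is *valid* if every point of $\mathcal M$ satisfies some term. Its *width* $w(D)$ is the number of distinct inequalities in it. For a finite family $\mathcal D$ of disjunctions, $w(\mathcal D):=\sum_{D\in\mathcal D}w(D)$.

A *scenario* declares each inequality true or false, subject to two rules. First, $g$ and $\neg g$ receive opposite values. Second, there is a vector $\bar x\in\{0,1\}^p$ such that every binary inequality receives its value at $\bar x$. A scenario need not come from a point. It satisfies a system if it makes all its members true, and a disjunction if it satisfies some term.

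A finite family $\mathcal D$ of valid disjunctions *derives* an inequality or disjunction $g$ from a system $S$ if every scenario that satisfies $S$ and all members of $\mathcal D$ also satisfies $g$. A *certificate* for $g$ is a family that derives $g$ from $Az\le b$. It is a *$k$-certificate* if each member has width at most $k$. Thus a certificate lists the arithmetic facts used in a proof. All propositional reasoning is free, and so is all reasoning about the binary variables alone.

Our first contribution (Theorem 2) determines the worst-case size of an $n^\kappa$-certificate up to a polynomial factor, for each fixed $\kappa\geq 2$. A family of $2^p$ disjunctions always suffices. On explicit programs of polynomial size, with polynomially bounded integer data, every $n^\kappa$-certificate of optimality has $w(\mathcal D)=\Omega(2^p/p^2)$. For constant $k$, we also give programs with $O(n)$ bounded nonzero coefficients whose $k$-certificates have $2^{\Omega(n)}$ members (Theorem 3).

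Our second contribution (Theorem 4) shows that nonlinear cuts do not change the worst case. For related programs with random right-hand sides, the bound $2^p/\mathrm{poly}(p)$ holds when the disjunctions contain polynomial inequalities of any fixed degree.

The results have limits. They concern proofs of the optimal value to within $4^{-p}$. They do not cover symmetry reductions, or new variables other than linear functions of the old ones (polynomials of fixed degree in Section 5). They carry over to general integer variables, but say nothing about pure 0-1 programs, where the empty family is a certificate. In particular, they do not imply the pure 0-1 bounds cited above, and they leave Krajíček's systems open for propositional formulas.

Several ingredients are borrowed. Points that violate a single node constraint are standard in the study of Tseitin's formulas [5]. Selecting constraints through labels follows Raz and McKenzie [19], and a labelled parity system appears in [22]. Our robust graphs are a variant of the brambles of Seymour and Thomas [21]. Small perturbations of a generic point were used against linear decision trees by Erickson [12]. The labels come from the expanders of Guruswami, Umans and Vadhan [14]. Section 5 counts all short proof lines against a random instance, as de Rezende et al. [10] do for tree-like proofs.

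Section 2 turns branch-and-cut proofs into certificates. Section 3 defines the programs and gives a necessary condition on their certificates. Section 4 deduces the linear lower bounds, Section 5 treats polynomial inequalities, and Section 6 concludes. The proofs are in the appendix.

## 2 Certificates obtained from cuts and branching

We first record the cost of the usual cuts.

**Lemma 1** *Let $S$ be a finite system of inequalities and $g$ an inequality.*

*(i) If every real solution of $S$ satisfies $g$, then one valid disjunction of width at most $n+1$ derives $g$ from $S$. So does a family of at most $n$ valid disjunctions of width at most three.*

*(ii) If $g$ holds at all points of $\mathcal M$ that satisfy a given set of at most $n$ members of $S$, then one valid disjunction of width at most $n+1$ derives $g$ from $S$.*

*(iii) Suppose $\mathcal D$ derives a $j$-term disjunction $D$ from $S$, and $g$ holds at all real points that satisfy $S$ and $D$. Then $\mathcal D$, together with $j$ valid disjunctions of width at most $n+1$, derives $g$ from $S$.*

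*(iv) Suppose $g$ is weak, and its slack agrees on $\mathcal M$ with a finite sum $\sum_i\sigma_i\Pi_i$. Here $\sigma_i$ is a polynomial that is nonnegative on $\mathcal M$, $\Pi_i$ is a product of at most $d$ slacks of $S$, and $\deg(\sigma_i\Pi_i)\le d$. Then one valid disjunction of width at most $d(n+1)^d+1$ derives $g$ from $S$.*

Part (ii) covers every valid inequality for the corner polyhedron of any basis, and hence all intersection cuts, from any number of rows. Part (iii) covers disjunctive cuts. Part (iv) covers linear cuts obtained from the Lovász-Schrijver operators, or from a fixed level of the Sherali-Adams or Lasserre hierarchy.

A *branch-and-cut proof* of $g$ is a finite rooted tree with a system at each node. The root starts with $Az\le b$ and $\neg g$. At each node, cuts are appended one at a time. At a leaf, the resulting system has no real solution. Any other node branches on a disjunction, and has one child for each term, which inherits the system together with that term.

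**Lemma 2** *Suppose $\mathcal D$ derives every cut and every branching disjunction of a branch-and-cut proof of $g$ from the system that is current when it is used. Then adding one valid disjunction of width at most $n+1$ per leaf turns $\mathcal D$ into a certificate for $g$.*

A valid branching disjunction is derived by itself. If its inequalities are binary, it is derived by the empty family, whatever its width. Learning adds no cost. Indeed, once a subtree has refuted assumptions $g_1,\dots,g_j$, the disjunctions collected in that subtree derive $\neg g_1\vee\dots\vee\neg g_j$. This disjunction, and every propositional consequence of such disjunctions, can be reused any number of times.

Complete enumeration gives the benchmark.

**Lemma 3** *Every inequality that holds at all feasible solutions of MILP has an $(n+1)$-certificate with at most $2^p$ members.*

## 3 Flow programs with labelled edges

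Let $G=(V,E)$ be a connected graph of maximum degree at most four, and let $r\ge5$ be an integer. We call $G$ *$r$-robust* if it has a family $\mathcal C$ of connected subgraphs, each with at least one edge, such that:

- any two members of $\mathcal C$ share a node;
- for every set of fewer than $r$ edges, some member of $\mathcal C$ contains none of them.

The $r\times r$ grid is $r$-robust: take the unions of one row and one column. For the rest of this section, $G$ is $r$-robust.

Orient the edges and fix a node $o$. Let $E(v)$ be the set of edges at $v$. Put $\sigma_{ve}=1$ if $e$ leaves $v$, and $\sigma_{ve}=-1$ if $e$ enters $v$. Put $\chi_o=1$, and $\chi_v=0$ for $v\ne o$.

Let $q=2^L\geq 2$. Each edge $e$ has a *label* $\lambda_e(x)\in\{0,\dots,q-1\}$, which depends on $x\in\{0,1\}^p$. We assume that linear *label constraints* on $x$ and some auxiliary continuous variables are given. For each binary $x$, they must have exactly one solution, and this solution must be binary. Its designated coordinates $u_{e,1},\dots,u_{e,L}$ must be the binary digits of $\lambda_e(x)$. For $a\in\{0,\dots,q-1\}$, define the affine function

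$$\Delta_e(a):=\sum_{j:\ \text{digit } j \text{ of } a \text{ is } 0}u_{e,j}\ +\sum_{j:\ \text{digit } j \text{ of } a \text{ is } 1}(1-u_{e,j}).$$

For binary $x$, it is zero if $a=\lambda_e(x)$, and at least one otherwise.

The *flow program* has further continuous variables $y,s\in[-1,1]^E$ and $t\in[0,1]$. It maximizes $t$ subject to these bounds, $0\le x\le1$, the label constraints, and

$$\sum_{e\in E(v)}\sigma_{ve}(y_e-a_es_e)-\chi_vt\ \ge\ -(4q+1)\sum_{e\in E(v)}\Delta_e(a_e) \tag{1}$$

for all $v\in V$ and $a\in\{0,\dots,q-1\}^{E(v)}$.

Fix a binary $x$. At each node, the constraint (1) with $a_e=\lambda_e(x)$ for all $e\in E(v)$ is called *active*. The others follow from the bounds. The active constraints treat $y_e-\lambda_e(x)s_e$ as a flow on $e$, and their sum is $t\le0$. Since $y=s=0$, $t=0$ is feasible, the optimal value is zero. An *optimality certificate* is a certificate for $t\le\varepsilon$, for some $0\le\varepsilon<4^{-p}$.

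We assume throughout that

$$(q+|E|+1)\,3^p\le4^p. \tag{2}$$

In all our applications $q$ and $|E|$ are polynomial in $p$, so (2) holds for large $p$.

The idea is that one inequality can follow the flow on an edge for only one label. Let $\alpha_e$ and $\beta_e$ be the coefficients of $y_e$ and $s_e$ in an inequality $g$, and define

$$K(g):=\{(e,a)\in E\times\{0,\dots,q-1\} : |a\alpha_e+\beta_e|<|\alpha_e|/2\}. \tag{3}$$

This set contains at most one pair for each edge. Let $K(D)$ be the union of the sets $K(g)$ over the inequalities $g$ of $D$. A set $K$ of pairs *exposes* $x\in\{0,1\}^p$ if $(e,\lambda_e(x))\in K$ for at least $r$ edges $e$.

**Theorem 1** *Let $\mathcal D$ be an optimality certificate for the flow program with $w(\mathcal D)<3^p/(4|E|)$. Then every $x\in\{0,1\}^p$ is exposed by $K(D)$ for some $D\in\mathcal D$.*

The proof uses three lemmas. The first builds a scenario from a collection of nearly feasible points $z^v$, $v\in V$. An inequality *separates* the edge $vv'$ if it holds at exactly one of $z^v$ and $z^{v'}$.

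**Lemma 4** *Let $z^v\in\mathcal M$, $v\in V$, have a common binary part. Suppose they all violate $g_0$, and each constraint of MILP is violated by at most one of them. If the inequalities of each $D\in\mathcal D$ together separate fewer than $r$ edges, then $\mathcal D$ is not a certificate for $g_0$.*

We now construct the points. Fix a spanning tree of $G$. Let $f^v\in\{0,\pm1\}^E$ be the unit flow along the tree from $o$ to $v$. For an edge $e$ directed from $v$ to $v'$, let $1_e$ be the corresponding unit vector, and put

$$\gamma^e:=f^v+1_e-f^{v'}.$$

This is a circulation with entries in $\{0,\pm1\}$.

Let $\delta:=4^{-p}$ and $U:=3^p$. Take $x\in\{0,1\}^p$ and $\eta,\theta\in\{1,\dots,U\}^E$. For $f\in\mathbb Z^E$, let $z(f)$ be the point with binary part $x$, with the auxiliary values forced by $x$, and with

$$t=\delta,\qquad s_e=\delta\eta_e,\qquad y_e=\lambda_e(x)s_e+\delta\Big(f+\sum_{e'\in E}\theta_{e'}\gamma^{e'}\Big)_e. \tag{4}$$

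Define $z^v:=z(f^v)$. For an edge $e$ directed from $v$ to $v'$, define the intermediate point $z^e:=z(f^v+1_e)$.

**Lemma 5** *The points $z^v$ and $z^e$ satisfy the bounds. The only constraint violated by $z^v$ is the active constraint at $v$.*

**Lemma 6** *Fix $x$, an inequality $g$, and an edge $e$ with $(e,\lambda_e(x))\notin K(g)$. If $\eta$ and $\theta$ are independent and uniformly distributed, then $g$ separates $e$ with probability at most $4/U$.*

## 4 Lower bounds on the size of certificates

**Theorem 2** *Fix an integer $\kappa\ge2$. There is a constant $C$ such that, for all large $p$, one can construct in time polynomial in $p$ a flow program with the following properties. It has $p$ binary variables, its data are integers bounded by a polynomial in $p$, and every $n^\kappa$-certificate $\mathcal D$ of optimality satisfies*

$$w(\mathcal D)\ge\frac{2^p}{Cp^2},\qquad\text{and hence}\qquad|\mathcal D|\ge\frac{2^p}{Cp^2n^\kappa}.$$

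In view of Theorem 1, we need labels for which a small set of pairs exposes few vectors.

**Lemma 7** *Fix a positive integer $\ell$ and let $p\geq2$. Let $h$ be the least power of two with $h\ge2p\ell$. Put $r:=h^2$ and $q:=(2r^2)^\ell$, and let $G$ be the $r\times r$ grid. In time polynomial in $p$, one can construct labels and label constraints such that:*

*(i) the label constraints have bounded integer data and at most $|E|L(p+1)$ auxiliary variables;*

*(ii) every set $K$ of at most $h^\ell$ pairs exposes at most $2|K|/r$ vectors.*

Lemmas 1 and 2 now give the consequence for algorithms.

**Corollary 1** *Fix $d$ and $\kappa\geq2$. There are mixed 0-1 programs of size polynomial in $p$ on which every branch-and-cut proof of optimality of the following kind has at least $2^p/\mathrm{poly}(p)$ nodes and cuts. The cuts are those of Lemma 1, and a cut from a $j$-term disjunction is counted $j$ times. Each disjunction used for branching or cutting is a valid disjunction on the binary variables, a valid disjunction of width at most $n^\kappa$, or a learned disjunction as in Section 2.*

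The programs of Theorem 2 have size of high polynomial degree. When the width is constant, much smaller programs are already hard.

**Theorem 3** *Fix $k$. For infinitely many $p$, there is a flow program with $p$ binary variables, with $O(p)$ variables, constraints and nonzero coefficients, and with bounded integer data, for which every $k$-certificate of optimality has $2^{\Omega(p)}$ members. The constants depend only on $k$.*

By Lemma 1(i), the case $k=3$ covers split cuts, general split branching and learning. It also covers solvers for satisfiability modulo linear real arithmetic that introduce arbitrary new inequalities in the given variables. Each arithmetic lemma of such a solver asserts that a linear system is infeasible, so $2^{\Omega(p)}$ lemmas are needed.

The proofs use the validity of a disjunction only at the points $z^v$. This gives a pure integer version.

**Corollary 2** *In the programs of Theorems 2 and 3, replace $y,s,t$ by the scaled variables $4^py,4^ps,4^pt$, and require all variables to be integer. The lower bounds continue to hold when a disjunction counts as valid as soon as it holds on $\mathbb Z^n$.*

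Adding two inequalities, rounding an inequality and stating a split disjunction are all valid steps of width at most three. Hence cutting planes combined with any sound propositional calculus, as in [17], need exponentially many steps on these bounded integer programs.

## 5 Disjunctions of polynomial inequalities

In this section an inequality may be any weak or strict polynomial inequality of degree at most $d$. Scenarios and certificates are defined as before, and we speak of *certificates of degree $d$*. They allow quadratic cuts, and they allow the product variables of a lifted formulation to be kept from one round to the next.

The product $\lambda_e(x)s_e$ is a quadratic function of the variables, so the flow must be hidden in another way. We use a random table. Choose numbers $\rho(e,a)\in\{1,\dots,U\}$ independently and uniformly, for $e\in E$ and $0\le a<q$. Delete the variables $s$, and replace $a_es_e$ in (1) by the constant $\delta\rho(e,a_e)$. We call the result the *random flow program*. Its active constraints again sum to $t\le0$. The value $t=0$ is attained with $y_e=\delta\rho(e,\lambda_e(x))$.

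**Theorem 4** *Fix positive integers $d$ and $\kappa$, and use the graph and labels of Lemma 7 with $\ell=6(\kappa+d+2)$. The random flow program has size polynomial in $p$. For large $p$, with probability at least $1-2^{-p}$, each of its $n^\kappa$-certificates of optimality of degree $d$ has at least $2^p/\mathrm{poly}(p)$ members.*

Define $z^v$ and $z^e$ as in (4), with $\delta\rho(e,\lambda_e(x))$ in place of $\lambda_e(x)s_e$. Once $\rho$ is fixed, these points depend only on $x$ and $\theta$. Lemmas 4 and 5 remain true, with the same proofs.

We need a substitute for (3). For an edge $e$ with tail $v$, say that $g$ *detects* $(x,e)$ if it holds at exactly one of $z^v$ and $z^e$. Put

$$K_\theta(g):=\{(e,\lambda_e(x)) : g\text{ detects }(x,e)\},\qquad R:=7pn(n+1)^d.$$

**Lemma 8** *For large $p$, with probability at least $1-2^{-p}$ over $\rho$, we have $|K_\theta(g)|\le R|E|$ for all $\theta\in\{1,\dots,U\}^E$ and all inequalities $g$ of degree at most $d$.*

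Theorem 4 follows by combining this lemma with Lemmas 4, 5 and 7.

## 6 Conclusion

The decomposition theorem of [1] says that the split closure is described by cuts that each depend on few constraints. We have shown that this property, which most general purpose cuts share, limits what they can achieve. For mixed 0-1 programs of polynomial size, no logical combination of such steps improves on complete enumeration by more than a polynomial factor in the worst case.

Two questions seem natural. Can the random table in Theorem 4 be replaced by an explicit one? And does a comparable bound hold when new continuous variables may be defined repeatedly, for instance as products of a binary variable and an earlier continuous one? Such definitions can express the hidden flows in our programs, so a different construction would be needed.

## References

1. K. Andersen, G. Cornuéjols, and Y. Li. Split closure and intersection cuts. In *IPCO*, 2002. Full version in *Mathematical Programming*, 102:457–493, 2005.
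2. E. Balas. Intersection cuts - a new type of cutting planes for integer programming. *Operations Research*, 19:19–39, 1971.
3. E. Balas. Disjunctive programming. *Annals of Discrete Mathematics*, 5:3–51, 1979.
4. P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, and R. Robere. Stabbing planes. arXiv:1710.03219, 2017.
5. E. Ben-Sasson and A. Wigderson. Short proofs are narrow - resolution made simple. *Journal of the ACM*, 48:149–169, 2001.
6. W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.
7. D. Dadush and S. Tiwari. On the complexity of branching proofs. In *Computational Complexity Conference*, 2020.
8. S. Dash. On the complexity of cutting-plane proofs using split cuts. *Operations Research Letters*, 38:109–114, 2010.
9. S. Dash, O. Günlük, and M. Molinaro. On the relative strength of different generalizations of split cuts. *Discrete Optimization*, 16:36–50, 2015.
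10. S. F. de Rezende, D. Engström, Y. Ghannane, and K. Risse. Superpolynomial length lower bounds for tree-like semantic proof systems with bounded line size. arXiv:2604.28172, 2026.
11. S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807, 2021.
12. J. Erickson. Lower bounds for linear satisfiability problems. *Chicago Journal of Theoretical Computer Science*, 1999.
13. M. Gläser and M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320, 2023.
14. V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh-Vardy codes. *Journal of the ACM*, 56(4), 2009.
15. L. Hadarean, A. Horn, and T. King. A concurrency problem with exponential DPLL(T) proofs. In *Workshop on Satisfiability Modulo Theories*, 2015.
16. S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43:439–561, 2006.
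17. J. Krajíček. Discretely ordered modules as a first-order extension of the cutting planes proof system. *Journal of Symbolic Logic*, 63:1582–1596, 1998.
18. P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic*, 62:981–998, 1997.
19. R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19:403–435, 1999.
20. R. Robere, A. Kolokolova, and V. Ganesh. The proof complexity of SMT solvers. In *Computer Aided Verification*, 2018.
21. P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory B*, 58:22–33, 1993.
22. K. Sheshadri. Exponential lower bounds for DAG-like Lovász-Schrijver proofs with squares. arXiv:2607.23471, 2026.
23. V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54:435–447, 1990.
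24. D. Sokolov. Random (log n)-CNF are hard for cutting planes (again). ECCC report TR23-086, 2023.

## A Proofs

**Proof of Lemma 1:**

(i) The system $S\cup\{\neg g\}$ has no real solution. By Helly's theorem, it contains an infeasible subsystem $g_1,\dots,g_j$ with $j\le n+1$. The disjunction $\neg g_1\vee\dots\vee\neg g_j$ is valid, and no scenario satisfies it together with $S$ and $\neg g$.

For the second statement, take the subsystem to be minimal. By Motzkin's transposition theorem, a combination of its members with positive multipliers is a false inequality between constants. Let $h_i$ be the partial sum of the first $i$ summands, taken to be strict if one of them is strict. Then $h_1=g_1$, and the $j-1$ disjunctions $\neg h_{i-1}\vee\neg g_i\vee h_i$, $2\le i\le j$, are valid. A scenario that satisfies them and all the $g_i$ makes $h_j$ true. This is impossible, because $h_j$ is a binary inequality with no solution.

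(ii) If the given members are $g_1,\dots,g_j$, use $\neg g_1\vee\dots\vee\neg g_j\vee g$.

(iii) Apply (i) to $S\cup S_i$ for each term $S_i$ of $D$. A scenario that satisfies $S$ and $\mathcal D$ satisfies one of these systems.

(iv) The polynomials of degree at most $d$ form a space of dimension at most $(n+1)^d$. By Carathéodory's theorem, the sum is a nonnegative combination of at most $(n+1)^d$ of its summands. These involve at most $d(n+1)^d$ members of $S$, which therefore imply $g$ on $\mathcal M$. Conclude as in (ii). □

**Proof of Lemma 2:**

For each leaf, Helly's theorem gives an infeasible subsystem of at most $n+1$ inequalities. Add the disjunction of their negations. Suppose a scenario satisfies the enlarged family, $Az\le b$ and $\neg g$.

If the scenario satisfies the initial system of a node, it satisfies each cut added there, by induction on the cuts. If the node is not a leaf, the scenario also satisfies the branching disjunction, and hence the initial system of a child. Starting at the root, we reach a leaf whose whole system is satisfied. This contradicts the disjunction added for that leaf. □

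**Proof of Lemma 3:**

For each $\bar x\in\{0,1\}^p$, apply Lemma 1(i) to the system $Az\le b$, $\bar x\le x\le\bar x$. Every scenario that satisfies $Az\le b$ satisfies one of these $2^p$ systems. □

**Proof of Lemma 4:**

We define a scenario. Let $g$ be an inequality. If there is a member of $\mathcal C$ such that $g$ has the same truth value at $z^v$ for all its nodes $v$, give $g$ that value. This is unambiguous, since any two members share a node. If there is no such member, give $g$ its value at $z^o$.

The inequalities $g$ and $\neg g$ receive opposite values. A binary inequality receives its value at the common binary part. So this is a scenario, and it makes $g_0$ false.

Consider a constraint of MILP. There is a node $v$ such that it holds at $z^{v'}$ for all $v'\ne v$. Since $|E(v)|\le4<r$, some member of $\mathcal C$ has no edge in $E(v)$. This member is connected and has an edge, so it does not contain $v$. Hence the constraint is true in the scenario.

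Finally, let $D\in\mathcal D$. Some member of $\mathcal C$ contains no edge separated by an inequality of $D$. By connectedness, each inequality of $D$ has a constant truth value on this member. So, if $v$ is one of its nodes, the scenario gives every inequality of $D$ its value at $z^v$. Since $D$ is valid, it holds at $z^v$, and the scenario satisfies $D$.

The scenario satisfies $Az\le b$ and $\mathcal D$, but not $g_0$. □

**Proof of Lemma 5:**

The vectors $f^v$ and $f^v+1_e$ have entries of absolute value at most two. By (2), the corresponding points satisfy

$$|y_{e'}|\le\delta\big((q-1)U+|E|U+2\big)\le1\qquad\text{for all }e'\in E.$$

The other bounds and the label constraints clearly hold.

Within the bounds, the left-hand side of (1) is at least $-4q-1$. So all constraints that are not active hold. The net outflow of $f^v$ at a node $v'$ is $\chi_{v'}$ if $v'\ne v$, and $\chi_v-1$ if $v'=v$. Circulations contribute nothing. Hence, at $z^v$, the left-hand side of the active constraint at $v'$ is zero if $v'\ne v$, and $-\delta$ if $v'=v$. Its right-hand side is zero. □

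**Proof of Lemma 6:**

Let $e$ be directed from $v$ to $v'$. If $g$ separates $e$, then its truth value changes between $z^v$ and $z^e$, or between $z^e$ and $z^{v'}$.

The point $z^e$ is obtained from $z^v$ by adding $\delta$ to $y_e$. If $\alpha_e=0$, the first change cannot occur. Otherwise, it requires the left-hand side of $g$ at $z^v$ to lie in a fixed closed interval of length $\delta|\alpha_e|$. Fix all random choices except $\eta_e$. Increasing $\eta_e$ by one changes this left-hand side by $\delta(\lambda_e(x)\alpha_e+\beta_e)$. By (3), this has absolute value at least $\delta|\alpha_e|/2$. So at most three values of $\eta_e$ lead to the first change.

Next, $f^v+1_e=f^{v'}+\gamma^e$. Hence $z^e$ is obtained from $z^{v'}$ by replacing $\theta_e$ with $\theta_e+1$. Fix all random choices except $\theta_e$. The point $z^{v'}$ is an affine function of $\theta_e$, so the truth value of $g$ at this point changes at most once as $\theta_e$ increases. So at most one value of $\theta_e$ leads to the second change.

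The total probability is at most $3/U+1/U$. □

**Proof of Theorem 1:**

Suppose some $x$ is exposed by no set $K(D)$. Consider the pairs $(g,e)$ such that $g$ occurs in $\mathcal D$ and $(e,\lambda_e(x))\notin K(g)$. There are at most $w(\mathcal D)|E|<U/4$ of them. By Lemma 6 and a union bound, we can choose $\eta$ and $\theta$ so that $g$ does not separate $e$ for any such pair.

Now every edge $e$ separated by an inequality of $D$ satisfies $(e,\lambda_e(x))\in K(D)$. There are fewer than $r$ such edges. The points $z^v$ have $t=\delta>\varepsilon$, and by Lemma 5 each constraint is violated by at most one of them. By Lemma 4, $\mathcal D$ is not a certificate for $t\le\varepsilon$, a contradiction. □

**Proof of Lemma 7:**

We use the following theorem of Guruswami, Umans and Vadhan [14, Theorem 3.3]. Let $\mathbb F$ be the field with $Q$ elements, and let $\Phi$ be an irreducible polynomial of degree $p$ over $\mathbb F$. For a polynomial $\psi$ over $\mathbb F$ of degree less than $p$ and for $\xi\in\mathbb F$, define

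$$\Gamma(\psi,\xi):=\big(\xi,\psi_0(\xi),\dots,\psi_{\ell-1}(\xi)\big),\qquad\psi_i:=\psi^{h^i}\bmod\Phi .$$

Then every set $X$ of at most $h^\ell$ such polynomials satisfies

$$|\Gamma(X\times\mathbb F)|\ge\big(Q-(p-1)(h-1)\ell\big)|X|. \tag{5}$$

Take $Q:=2r^2$, which is a power of two. The field and $\Phi$ can be found in deterministic polynomial time [23]. Since $|E|=2r(r-1)\le Q$, we may assign distinct elements $\xi_e\in\mathbb F$ to the edges. Identify $x\in\{0,1\}^p$ with the polynomial $\psi$ that has coefficient vector $x$. Let $\lambda_e(x)$ be $(\psi_0(\xi_e),\dots,\psi_{\ell-1}(\xi_e))$, written as $L=\ell\log_2Q$ binary digits using a basis of $\mathbb F$ over $\mathbb F_2$.

(i) Because $h$ is a power of two, the map $\psi\mapsto\psi_i$ is additive. So each digit of each label is the parity of a subset of the coordinates of $x$, and this subset can be computed in polynomial time. Compute the parity by a chain of at most $p+1$ auxiliary variables, the first of which is fixed to zero. If $u'$ follows $u$ in the chain and incorporates $x_i$, impose

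$$u'\ge u-x_i,\qquad u'\ge x_i-u,\qquad u'\le u+x_i,\qquad u'\le2-u-x_i .$$

For binary $u$ and $x_i$, the only solution is their sum modulo two.

(ii) Suppose $K$ exposes all members of a set $X$ with $|X|=\lfloor2|K|/r\rfloor+1$. This number is at most $h^\ell$. Each $x\in X$ has $Q$ images under $\Gamma$, and at least $r$ of them correspond to pairs in $K$. Hence

$$|\Gamma(X\times\mathbb F)|\le|K|+(Q-r)|X|.$$

Since $ph\ell\le r/2$, inequality (5) gives $|\Gamma(X\times\mathbb F)|\ge(Q-r/2)|X|$. Together these yield $|X|\le2|K|/r$, a contradiction. □

**Proof of Theorem 2:**

Apply Lemma 7 with $\ell:=6\kappa+5$. Then $h<4p\ell$, and $r$ and $q$ are polynomial in $p$. There are at most $r^2q^4$ constraints (1), and their data are polynomially bounded integers. We have $|E|\le2h^4$ and $L=O(\log h)$. So, for large $p$, condition (2) holds and

$$n+1\le p+|E|L(p+1)+2|E|+2\le h^6. \tag{6}$$

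Let $\mathcal D$ be an $n^\kappa$-certificate of optimality, and suppose $w(\mathcal D)<2^p/(4r)$. For large $p$, this is less than $3^p/(4|E|)$, so Theorem 1 applies. Each $D\in\mathcal D$ satisfies

$$|K(D)|\le w(D)|E|\le h^{6\kappa}\cdot2h^4\le h^\ell .$$

By Lemma 7, the set $K(D)$ exposes at most $2w(D)|E|/r\le4r\,w(D)$ vectors. In total, fewer than $2^p$ vectors are exposed, which contradicts Theorem 1. Therefore

$$w(\mathcal D)\ge\frac{2^p}{4r}\ge\frac{2^p}{64\ell^2p^2}.\qquad\square$$

**Proof of Corollary 1:**

Choose $\kappa'\ge\kappa$ such that $n^{\kappa'}\ge d(n+1)^d+1$ for large $n$, and take the programs of Theorem 2 for $\kappa'$. Collect the disjunctions supplied by Lemmas 1 and 2, together with the valid disjunctions of width at most $n^\kappa$ that the proof uses. Binary and learned disjunctions require no further members. We obtain an $n^{\kappa'}$-certificate with at most twice as many members as there are nodes and cuts. □

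**Proof of Theorem 3:**

There are a constant $\varphi>0$ and infinitely many 3-regular graphs in which every set $W$ of at most $|V|/2$ nodes has at least $\varphi|W|$ edges leaving it [16]. Take a large such graph, and put $r:=\lceil\varphi|V|/2\rceil\ge\varphi|E|/3$.

Suppose a set of edges is deleted, and no remaining component has more than $|V|/2$ nodes. Summing over the components shows that at least $\varphi|V|/2$ edges were deleted. So the graph is $r$-robust, with $\mathcal C$ consisting of the connected subgraphs with more than $|V|/2$ nodes.

Let $q=2^L$ be the least power of two with $q\ge k\,2^{6/\varphi}$, and put $p:=L|E|$. Take the variables $u_{e,j}$ to be the binary variables themselves, so that no label constraints are needed. Since $q$ is constant, the program has the stated size and data.

For uniformly random $x$, the labels are independent and uniform. If $w(D)\le k$, then $K(D)$ contains at most $k$ pairs for each edge. So it exposes $x$ with probability at most

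$$\binom{|E|}{r}\Big(\frac kq\Big)^r\le2^{|E|}\,2^{-6r/\varphi}\le2^{-|E|}.$$

Suppose a $k$-certificate of optimality has fewer than $2^{|E|}$ members. Then some $x$ is not exposed. Moreover, $w(\mathcal D)\le k2^p<3^p/(4|E|)$ for large $p$. This contradicts Theorem 1. So there are at least $2^{p/L}$ members. □

**Proof of Corollary 2:**

After scaling, all the points $z^v$ in (4) are integer. The only use of the validity of a disjunction in the proofs of Theorems 1–3 is in Lemma 4, at one of these points. □

**Proof of Lemma 8:**

By Lemma 5, for all choices of $\rho$, $x$ and $\theta$, the points $z^v$ and $z^e$ lie in $Z:=(\delta\mathbb Z\cap[-1,1])^n$. For $p\ge2$ we have $|Z|+1\le2^{3pn}$.

The sets $\{F>0\}$, where $F$ ranges over a real vector space of functions of dimension $N$, have Vapnik-Chervonenkis dimension at most $N$. By the Sauer-Shelah lemma, they induce at most $(|Z|+1)^N$ subsets of $Z$. Weak inequalities define the complements of such sets. Hence the inequalities of degree at most $d$ induce at most $2^{3pn(n+1)^d+1}$ subsets of $Z$. Choose one inequality for each subset, independently of $\rho$. It suffices to treat these representatives.

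Call a sequence $(x^1,e_1),\dots,(x^R,e_R)$ *fresh* if, for each $i$, the pair $(e_i,\lambda_{e_i}(x^i))$ differs from all pairs $(e,\lambda_e(x^j))$ with $e\in E$ and $j<i$. Freshness does not depend on $\rho$. If $|K_\theta(g)|>R|E|$, a greedy choice gives a fresh sequence all of whose members are detected by $g$, since each choice excludes at most $|E|$ pairs.

Fix $g$, $\theta$ and a fresh sequence. Whether $g$ detects $(x^j,e_j)$ depends only on the entries $\rho(e,\lambda_e(x^j))$, $e\in E$. For a given $i$, condition on all entries of $\rho$ except $\mu:=\rho(e_i,\lambda_{e_i}(x^i))$. By freshness, this determines the first $i-1$ detection events.

Let $v$ be the tail of $e_i$, and consider the points with binary part $x^i$. The polynomial defining $g$, evaluated at $z^v$, is a polynomial $H(\mu)$ of degree at most $d$. At $z^{e_i}$, its value is $H(\mu+1)$. Detection requires $H$ to be a nonzero polynomial with a root in $[\mu,\mu+1]$. This holds for at most $2d$ integers $\mu$. By induction on $i$, all $R$ members are detected with probability at most $(2d/U)^R$.

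There are at most $(2^p|E|)^R$ sequences, and $U^{|E|}\le2^{2pn}$ choices of $\theta$. For large $p$,

$$2^p|E|\cdot\frac{2d}{U}\le\frac12. \tag{7}$$

So the conclusion fails with probability at most

$$2^{2pn}\cdot2^{3pn(n+1)^d+1}\cdot2^{-R}\le2^{-p}.\qquad\square$$

**Proof of Theorem 4:**

The size of the program is bounded as in the proof of Theorem 2, and the new constants have $O(p)$ binary digits. Let $p$ be large enough for (2), (6) and (7), and fix $\rho$ as in Lemma 8. Suppose $\mathcal D$ is an $n^\kappa$-certificate of optimality of degree $d$ with

$$w(\mathcal D)<\frac{2^p}{8rR}.$$

Choose $x$ and $\theta$ independently and uniformly. We bound the probabilities of two events.

Let $K_\theta(D)$ be the union of the sets $K_\theta(g)$ over the inequalities $g$ of $D$. The first event is that some $K_\theta(D)$, $D\in\mathcal D$, exposes $x$. By (6) and $h\ge7p$, we have $R\le h^{6d+7}$. Hence

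$$|K_\theta(D)|\le w(D)R|E|\le h^{6\kappa}\,h^{6d+7}\,h^5=h^\ell .$$

By Lemma 7, for each $\theta$ this set exposes at most $4rR\,w(D)$ vectors. So the first event has probability less than $1/2$.

The second event is that some inequality of $\mathcal D$ has different truth values at $z^e$ and $z^{v'}$, for some edge $e$ with head $v'$. Recall that $z^e$ is obtained from $z^{v'}$ by increasing $\theta_e$ by one. With all other choices fixed, the root count in the proof of Lemma 8 shows that a given inequality changes value for at most $2d$ choices of $\theta_e$. By (7), the second event has probability at most $w(\mathcal D)|E|\cdot2d/U<1/2$.

Fix $x$ and $\theta$ for which neither event occurs. Suppose an inequality $g$ of $D\in\mathcal D$ separates an edge $e$ directed from $v$ to $v'$. Since $g$ has the same value at $z^e$ and $z^{v'}$, it detects $(x,e)$. Thus $(e,\lambda_e(x))\in K_\theta(D)$, and there are fewer than $r$ such edges. By Lemmas 4 and 5, $\mathcal D$ is not an optimality certificate, a contradiction.

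Therefore every $n^\kappa$-certificate of optimality of degree $d$ has at least $2^p/(8rRn^\kappa)$ members. The denominator is polynomial in $p$. □
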